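# Smooth Convex Programs with Expectation Constraints over Unknown Time-Varying Digraphs: Centralized Accuracy in a Nearly Linear Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies convex stochastic programs with equality and inequality expectation constraints. Each of $m$ agents holds $s$ independent samples from a common distribution. The agents have identifiers and broadcast over a directed network that is strongly connected over every window of $B$ rounds. The graph sequence is fixed in advance but unknown to them. We assume a compact domain, a known multiplier bound and mean-square smoothness. We give a randomized primal-dual algorithm that stops after $O(Bm\log^4 m)$ rounds. With probability at least $1-1/m$, all agents then hold the same decision, whose expected objective error and constraint violation are $O(1/\sqrt{sm})$. This is the optimal order for one machine holding all the samples. Messages have $\tilde O(d+m)$ bits, where $d$ is the primal-dual dimension. In the worst case $\Omega(Bm)$ rounds are necessary, while known methods built on network-wide averages give $\tilde O(Bm^{3/2})$. The main tool is a gathering theorem for such networks: if $u$ agents hold one string each, then with high probability some agent can learn $k\le u$ of the strings in $\tilde O(Bmk/u)$ rounds.

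**Keywords** Distributed optimization · Expectation constraints · Time-varying networks · Round complexity · Network coding

## 1 Introduction

When the data of an optimization problem are spread over a network, two delays limit the speed of a solver. Information needs time to cross the network, and the solver needs many steps that depend on one another. Most complexity bounds in distributed optimization are the product of these two quantities.

This product appears in both of the usual designs. Consensus-based algorithms mix information continuously and shorten their steps according to the mixing time. Aggregation-based algorithms take long steps but wait for a network-wide average before each one. Coupled constraints seem to make the waiting unavoidable, since no agent can evaluate them alone.

We consider the following problem over a network of $m$ agents:

$$
\min_{x\in\mathcal X}\ f(x)=\mathbb E[f(x,\xi)]\qquad\text{s.t.}\quad h(x)=\mathbb E[h(x,\xi)]\in\mathcal K. \tag{SP}
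$$

Here $\mathcal X\subset\mathbb R^n$ and $\mathcal K=\mathbb R^p_-\times\{0_q\}$. Each agent holds $s$ samples of $\xi$, and all $sm$ samples are independent. The network is directed, may change in every round, and is strongly connected over each window of $B$ rounds. In such a network, delivering one bit to everybody can take $(m-1)B$ rounds. We show that, up to logarithmic factors, this many rounds suffice to solve smooth convex instances of (SP) as accurately as the pooled data allow.

### 1.1 Motivations

**Example 1** Gong and Zhang [9] study distributed optimization with coupled constraints $\sum_i h_i(x)\in\mathcal K$ over these networks. Their first application is the sample average approximation of (SP). It includes Neyman–Pearson classification, where one type of expected loss is minimized and the other is bounded. The samples determine (SP) only up to an error of order $1/\sqrt{sm}$. The natural measure of a distributed method is therefore the number of rounds it needs to reach this error.

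**Example 2** On a directed cycle, a network-wide average takes $m-1$ rounds, but an iterate passed from agent to agent meets new data in every round. Now take a star whose center rotates through $\lfloor\sqrt m\rfloor$ fixed hubs, a variant of a construction in [8]. An average takes only $O(\sqrt m)$ rounds. A traveling iterate, however, needs at least $\lfloor\sqrt m\rfloor$ rounds between two different non-hubs, so it meets only $O(\sqrt m)$ agents in $m$ rounds. Each strategy is slow on one of the two networks. An algorithm for unknown networks must handle both, and every case in between.

### 1.2 Related Work

For coupled constraints over time-varying networks, Li, Feng and Xie [18] obtained an $O(1/\sqrt t)$ rate after $t$ iterations. Gong and Zhang [9] use row- and column-stochastic weights and report a rate close to this one. Kim and Ahn [13] obtain an $O(1/t)$ dual rate for strongly convex objectives and doubly stochastic weights. These works allow arbitrary local functions, and their constants depend on the mixing time. For general time-varying digraphs, the standard mixing estimates are exponential in $mB$; see [22].

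Centralized stochastic approximation attains the error $O(1/\sqrt{sm})$ for expectation constraints [16] and for saddle point problems [12]. With mini-batches, the method of [12] needs about $\sqrt{sm}$ network-wide averages. Similarity of the local functions reduces this number [2, 5]. If the similarity constant is of order $1/\sqrt s$, the method of Beznosikov et al. [5], applied after regularization, needs $\tilde O(\sqrt m)$ averages. Network coding computes each average in $O(Bm)$ rounds [10]. The best bound we can assemble from the literature is thus $\tilde O(Bm^{3/2})$.

The lower bound of [5] also has product form, but it uses local functions chosen by an adversary. Lee et al. [17] showed that randomly allocated data can beat bounds of this kind in unconstrained minimization. Near-optimal decentralized stochastic methods without expectation constraints are known for fixed gossip networks [14] and for networks with given delay bounds [23].

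Our communication model is the broadcast model of Kuhn, Lynch and Oshman [15], with directed links. For $B=1$, random linear network coding [11] delivers $k$ prescribed strings to all agents in $O(m+k)$ rounds [10]. Dutta et al. [7] prove a related bound using flows in the time-expanded graph. We need a different guarantee, in which any $k$ strings may reach any one agent, in far fewer than $m$ rounds.

Our optimization method builds on stochastic mirror-prox [12], on nested and tree-based variance reduction [24, 3], and on regularization toward several centers [1]. Our decoder mixes packets of many densities, as LT codes do [20].

This paper makes three contributions. First, we prove the gathering theorem (Theorem 4.1). Second, we give a fixed step-size primal-dual method that consults large groups of samples rarely and small groups often, with a dimension-free error bound of optimal order (Theorem 4.2). Third, we combine the two. Under Assumptions 2.1–2.3, with probability at least $1-1/m$, the agents reach centralized accuracy in $O(Bm\log^4m)$ rounds (Theorem 4.3). In the worst case over networks, only the logarithmic factor can be improved (Theorem 5.1).

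The two ingredients fit together as follows. Take $B=1$ and ignore logarithms. For each scale $k$, the method consults about $\sqrt{m/k}$ groups of $k$ agents. In $\sqrt{mk}$ rounds a query reaches $u=\sqrt{mk}$ agents. In another $mk/u=\sqrt{mk}$ rounds some agent gathers $k$ of the answers and takes over the computation. Every scale therefore costs about $m$ rounds.

Section 2 states the model. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notions and Notation

The agents are $\mathcal V=\{1,\dots,m\}$ with $m\ge2$, and each knows its own number. In round $t=0,1,\dots$, every agent broadcasts one message. Agent $j$ receives the message of agent $i$ if $(i,j)\in\mathcal E(t)$. A sender does not learn who received its message, or how many did. Agents may use private random bits, called *coins*, which are independent of the samples.

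We write $\|\cdot\|$ for the Euclidean norm, $P_{\mathcal Z}$ for the projection onto $\mathcal Z$, and $\mathcal K^\circ=\mathbb R^p_+\times\mathbb R^q$. Put

$$d=n+p+q,\qquad \ell=\lceil\log_2m\rceil+1 .$$

Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\log(smd)$.

### 2.2 Assumptions and Saddle Point Problem

**Assumption 2.1** (Connectivity) For every $t\ge0$, the graph $(\mathcal V,\mathcal E(t)\cup\dots\cup\mathcal E(t+B-1))$ is strongly connected. The sequence $\{\mathcal E(t)\}$ does not depend on the samples or the coins.

We divide time into *periods* of $B$ rounds, and each agent repeats one message throughout a period. Period $r$ then acts as a single round on a strongly connected digraph $\mathcal G_r$. In particular, a message relayed by everyone who hears it reaches at least $\min\{m,c+1\}$ agents in $c$ periods.

**Assumption 2.2** (Convexity and multiplier bound)

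- (a) The set $\mathcal X$ is compact and convex. The function $f$ and the first $p$ components of $h$ are convex and differentiable on $\mathcal X$. The other components of $h$ are affine.
- (b) The Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda^\top h(x)$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\mathcal K^\circ$ with $\|\lambda^*\|\le\rho/2$, where $\rho>0$.

Let $Q=\{\lambda\in\mathcal K^\circ:\|\lambda\|\le\rho\}$ and $\mathcal Z=\mathcal X\times Q$. Let $D$ be the diameter of $\mathcal Z$, and fix $\omega^0\in\mathcal Z$. For $\omega=(x,\lambda)$ define

$$
F(\omega)=\big(\nabla_x\mathcal L(x,\lambda),-h(x)\big),\qquad
F(\omega,\xi)=\big(\nabla_xf(x,\xi)+\nabla_xh(x,\xi)\lambda,\,-h(x,\xi)\big).
$$

**Assumption 2.3** (Samples and smoothness) The $sm$ samples are independent copies of $\xi$. For some $L>0$ and all $\omega,\omega'\in\mathcal Z$,

$$
\mathbb EF(\omega,\xi)=F(\omega),\qquad
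\mathbb E\|F(\omega,\xi)-F(\omega',\xi)\|^2\le L^2\|\omega-\omega'\|^2,\qquad
\mathbb E\|F(\omega^0,\xi)\|^2\le L^2D^2 .
$$

The sampled functions need not be convex. The agents know $m,s,B,L,\mathcal Z$ and $\omega^0$, and nothing else about the network.

With $f^*=f(x^*)$, we measure the error of $x\in\mathcal X$ by

$$\operatorname{err}(x)=f(x)-f^*+\rho\operatorname{dist}(h(x),\mathcal K).$$

**Lemma 2.1** *Under Assumption 2.2,*

$$\operatorname{err}(x)\ge\max\Big\{|f(x)-f^*|,\ \tfrac\rho2\operatorname{dist}(h(x),\mathcal K)\Big\}.$$

*If $(\bar x,\bar\lambda)$ is the mean of $\omega^1,\dots,\omega^N\in\mathcal Z$, then*

$$\operatorname{err}(\bar x)\le\frac1N\max_{\omega\in\mathcal Z}\sum_{t=1}^N\langle F(\omega^t),\omega^t-\omega\rangle .$$

*Proof* The maximum of $\lambda^\top y$ over $\lambda\in\mathcal K^\circ$ with $\|\lambda\|\le r$ is $r\operatorname{dist}(y,\mathcal K)$. Hence

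$$f^*\le\mathcal L(x,\lambda^*)\le f(x)+\tfrac\rho2\operatorname{dist}(h(x),\mathcal K),$$

which gives the first claim. For $\omega=(x^*,\lambda)$, convexity gives $\mathcal L(x^t,\lambda)-\mathcal L(x^*,\lambda^t)\le\langle F(\omega^t),\omega^t-\omega\rangle$. Moreover $\mathcal L(x^*,\lambda^t)\le f^*$. Average over $t$, apply Jensen's inequality, and maximize over $\lambda\in Q$. □

## 3 Design of the Distributed Algorithm

### 3.1 Multiscale Primal-Dual Method

We first describe a sequential method. Fix integers $J\ge1$ and $0\le H\le J$, and let $j_0=\lceil\log_2(H+1)\rceil$. The iterations are the leaves of an ordered tree of depth $J$. A node of depth $j<J$ has four children if $j_0\le j<H$, and eight otherwise. We identify a node with the set of iterations below it and call it a *block*.

Let $N_j$ be the number of blocks of depth $j$. Put $N=N_J$ and $w_j=4^j/N_j$. Then $w_j=2^{-\min\{j,j_0\}}$ for $j\le H$, and $w_j$ halves at each later depth. Therefore

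$$
\sum_{j=0}^Hw_j\le3,\qquad\sum_{j=0}^Jw_j\le4,\qquad w_j\ge\max\Big\{2^{-j},\frac1{2H+2}\Big\}\ \text{ for } j\le H. \tag{3.1}
$$

At each depth $j$ the method keeps an *anchor* $a_j\in\mathcal Z$ and an operator estimate $g_j$. Its parameters are

$$\delta_j=4^{j-J}L,\qquad\mu_j=42\,\delta_j,\qquad\alpha=\Big(\sum_{j=0}^J\mu_j\Big)^{-1}.$$

Thus the pull toward an anchor is proportional to the standard error of the samples drawn at its depth.

**Algorithm 1** Multiscale primal-dual method.

Set $a_0=\dots=a_J=\omega^0$, process the root, and output the $x$-part of $a_0$.

*To process a block of depth $j<J$:*

1. Draw a set $\Xi$ of $16^{J-j}/2$ new samples and set
$$g_j=g_{j-1}+\frac1{|\Xi|}\sum_{\xi\in\Xi}\big(F(a_j,\xi)-F(a_{j-1},\xi)\big). \tag{3.2}$$
For $j=0$, omit the terms with index $-1$.
2. Process the children in order.
3. Replace $a_j$ by the mean of the iterates $\omega^t$ of the block.

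*To process leaf $t$,* draw one new sample $\xi$ and set

$$\omega^t=P_{\mathcal Z}\Big(\alpha\sum_{j=0}^J\mu_ja_j-\alpha g_{J-1}\Big), \tag{3.3a}$$

$$g_J=g_{J-1}+F(\omega^t,\xi)-F(a_{J-1},\xi), \tag{3.3b}$$

$$a_J\leftarrow P_{\mathcal Z}\Big(a_J-\frac1{\mu_J}\Big[g_J+\sum_{j<J}\mu_j(\omega^t-a_j)\Big]\Big). \tag{3.3c}$$

By induction, a block of depth $j$ and its descendants use at most $16^{J-j}$ samples.

Messages are finite, so we allow rounding. Let $\theta=4^{-J}/16$. A run is *admissible* if it differs from Algorithm 1 only in two ways:

- each new anchor is replaced by a point of $\mathcal Z$ within distance $\theta D$ of it;
- each increment in (3.2) is perturbed by a vector of expected norm at most $\theta LD/J$.

These changes may depend only on the samples drawn so far.

### 3.2 Gathering Algorithm

Let $1\le k\le u\le m$. Suppose that each agent in an unknown set $S$ of at least $u$ *sources* holds a bit string, all of the same length. We want some agent to learn $k$ of these strings. Strings are viewed as vectors over the field $\mathbb F$ with $2^{9\ell}$ elements.

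**Algorithm 2** Gather$(k,u)$.

1. A packet consists of a header in $\mathbb F^m$ and $8\ell^2+1$ slots, each the size of one string. One slot has *rate* $1$. For each $a=1,\dots,\ell$, there are $8\ell$ slots of rate $2^{-a}$.
2. Source $i$ selects each slot independently, with probability equal to its rate. It creates a packet whose header is the $i$th unit vector. The selected slots contain its string, and the others contain zero.
3. In each of
$$T(k,u)=\lceil18\,mk\ell^3/u\rceil$$
periods, every agent broadcasts a linear combination of the packets it has created or received. The coefficients are independent and uniform in $\mathbb F$. The agent also relays all slot selections known to it.
4. Each agent forms the matrix $A$ whose rows are the headers of its packets. Consider a slot selected by the set $R\subseteq S$. The agent *decodes* $i\in R$ if column $i$ of $A$ is outside the span of the columns indexed by $R\setminus\{i\}$.

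In step 4, some combination of the rows equals one in column $i$ and zero in the other columns of $R$. The same combination of the slot contents is the string of $i$. The agent knows the selections of every source with a nonzero column, so it can perform this test.

### 3.3 Distributed Algorithm

Let $M=16^H$ be the largest power of $16$ not exceeding $m/12$. Let $s'=16^{J-H}$ be the largest power of $16$ not exceeding $s$. These choices define $H$ and $J$. For $0\le j\le H$ set

$$k_j=\lceil16^{H-j}/2\rceil,\qquad u_j=N_j16^{H-j},\qquad c_j=12u_j/w_j .$$

For $j<H$, step (3.2) needs $s'$ samples from each of $k_j$ agents. A whole block of depth $H$ can be processed by one agent.

A *token* contains a state of Algorithm 1, the list of agents whose samples that state has used, and a label. Since senders receive no acknowledgments, several tokens may exist at once. The labels resolve this competition.

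**Algorithm 3** Distributed multiscale primal-dual algorithm.

Each agent independently takes color $j\in\{0,\dots,H\}$ with probability $w_j/3$, and otherwise stays uncolored. Agent 1 creates the initial token. The agents then run one *stage* for each block of depth $j\le H$, in depth-first order.

1. Each token is labeled with the number of its holder. Throughout the stage, an agent keeps and broadcasts only the token with the smallest label it has seen.
2. Tokens spread for $c_j$ periods. An agent is then *eligible* if it has color $j$, holds a token, and is not on that token's list.
3. If $j=H$, each eligible agent processes the block with its own samples and closes any ancestor blocks that end with it. It adds itself to the list and holds the result as a new token.
4. If $j<H$, each eligible agent averages the summand of (3.2) over $s'$ of its samples and becomes a source with this string. The agents run Gather$(k_j,u_j)$. Packets and selections travel with their token and are ignored or discarded with it. Each agent that decodes at least $k_j$ sources takes the $k_j$ with the smallest numbers, performs (3.2), and adds them to the list. It holds the result as a new token.
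5. All old tokens are deleted.

After the last stage, the new tokens are labeled and spread in the same way for $m-1$ periods. Each agent reads the output from its token.

If $m$ is below an absolute constant $m_0$, fixed in the proof of Theorem 4.3, we use a simpler procedure. Agent 1 runs Algorithm 1 alone with $H=0$ and floods the result. If also $s<16$, all agents output the $x$-part of $\omega^0$.

**Remark 3.1** (Encoding) Let $\eta=\theta/(2J)$. Fix an $\eta D$-net of $\mathcal Z$ with at most $(3/\eta)^d$ points, and round $a_J$ to this net after each update. The stored mean of a leaf is its rounded iterate. The stored mean of any other block is the rounded average of the stored means of its children. It lies within $(J+1)\eta D\le\theta D$ of the true mean and serves as the new anchor.

A source replaces its average $v$ by zero if $\|v\|>LD/\eta$. It then rounds each coordinate to a multiple of $\eta LD/\sqrt d$. For new samples $\mathbb E\|v\|^2\le L^2D^2$, so the expected error is at most $2\eta LD=\theta LD/J$. Sums of these rounded vectors are stored exactly. This encoding is admissible, and a token holds $O(J)$ vectors of $O(d\log(smd))$ bits each.

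## 4 Convergence Analysis

We begin with Algorithm 2, numbering its periods from zero. A *transmission* is a pair $(i,r)$ of an agent and a period. A *route to $(v,r)$* is a sequence of agents $i_0,\dots,i_e=v$ with $i_0\in S$ and $e\ge0$, together with periods

$$0\le r_0<\dots<r_{e-1}<r,$$

such that $(i_a,i_{a+1})$ is an edge of $\mathcal G_{r_a}$. The *elements* of the route are its source $i_0$ and its transmissions $(i_a,r_a)$. Routes are *disjoint* if they share no element.

Counting shows that some agent is reached by $\kappa$ sources within about $m\kappa/|S|$ periods. Those routes, however, might all share one transmission. The first lemma shows that disjoint routes take little extra time.

**Lemma 4.1** *Let Assumption 2.1 hold, $1\le\kappa\le|S|$ and $T\ge4m\kappa/|S|+5\kappa\ell^2$. Then for some agent $v$ there are $\kappa$ disjoint routes to $(v,T)$.*

*Proof* See Appendix A. □

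Disjoint routes give the agent $\kappa$ independent linear equations, but these may involve far more than $\kappa$ unknown strings. The second lemma shows that one of the slots still reveals many strings. Given a matrix and a set $R$ of column indices, call $i\in R$ *isolated in $R$* if column $i$ is outside the span of the other columns in $R$.

**Lemma 4.2** *Let $A$ be a matrix with $2k\ell$ linearly independent rows and at most $m$ columns. For $a=1,\dots,\ell$, let $R_a$ contain each column index independently with probability $2^{-a}$. Let $Y_a$ be the number of indices isolated in $R_a$. Then*

$$\sum_{a=1}^{\ell}\mathbb P(Y_a\ge k)\ge\frac12 .$$

*Proof* See Appendix B. □

**Theorem 4.1** *Let Assumption 2.1 hold, and let $S$ be a fixed set with $|S|\ge u\ge k$. With probability at least $1-m^{-4}$, some agent decodes at least $k$ strings in Gather$(k,u)$. Which agents decode which sources does not depend on the contents of the strings.*

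*Proof* Let $\kappa=\min\{|S|,2k\ell\}$ and $T=T(k,u)$. Since $u\le m$, we have $T\ge8mk\ell/u+10k\ell^3$. Lemma 4.1 therefore gives an agent $v$ and $\kappa$ disjoint routes to $(v,T)$.

For each route, take the header of the last packet on it. For a route without transmissions, take the header of $v$'s own packet. Restrict these $\kappa$ rows to the columns of the $\kappa$ sources. The resulting determinant is a polynomial of degree at most $\kappa T$ in the coding coefficients.

As in [11], this polynomial is nonzero. Indeed, the routes are disjoint, so we may choose coefficients that simply forward each source packet along its route. The matrix is then the identity. We have $\kappa T\le19m^2\ell^3\le(2m)^5$ and $|\mathbb F|\ge(2m)^9$. By Lemma C.3(a), the $\kappa$ rows are independent except with probability $(2m)^{-4}$.

Condition on coefficients for which they are independent. If $\kappa=|S|$, the slot of rate one reveals every string. Otherwise apply Lemma 4.2 to these rows. An index isolated for these rows is also isolated for the full matrix of $v$. The selections are independent of the coefficients and of each other, and each rate is used $8\ell$ times. Thus the probability that no slot reveals $k$ strings is at most

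$$\prod_{a=1}^\ell\big(1-\mathbb P(Y_a\ge k)\big)^{8\ell}\le e^{-4\ell}\le(2m)^{-4}.$$

The two failure probabilities sum to less than $m^{-4}$. Finally, the decoding test uses only headers and selections. □

We turn to the accuracy of the sequential method.

**Theorem 4.2** *Under Assumptions 2.2 and 2.3, the output $\hat x$ of an admissible run of Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(\hat x)\le100\,LD^2\,4^{-J}.$$

*Proof* Let $a_j^t$ be the anchors used in (3.3a) at iteration $t$, and let $g_j^t$ be the estimates of that iteration. Define

$$
\Delta_j=\sum_{t=1}^N\|\omega^t-a_j^t\|^2,\qquad
\Delta=\sum_{j=0}^J\delta_j\,\mathbb E\Delta_j,\qquad
\Gamma=\sum_{j=0}^J\delta_j\frac N{N_j}.
$$

By (3.1), $\Gamma\le4NL\,4^{-J}$. The proof has three steps.

**Step 1:** We show that

$$
\mathbb E\max_{\omega\in\mathcal Z}\sum_t\langle g_J^t,\omega^t-\omega\rangle\le21\Gamma D^2-21\Delta+\frac{\Delta}{21}+56N\theta LD^2. \tag{4.1}
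$$

Fix $t$. Write $v=\sum_{j<J}\mu_j(\omega^t-a_j^t)$ and $a=a_J^t$, and let $a^+$ be the exact result of (3.3c). The optimality conditions of the two projections give

$$\langle g^t_{J-1}+v,\omega^t-a^+\rangle\le\mu_J\langle\omega^t-a,a^+-\omega^t\rangle,$$

$$\langle g^t_J+v,a^+-\omega\rangle\le\mu_J\langle a^+-a,\omega-a^+\rangle .$$

Add them, and bound $\langle g_J^t-g_{J-1}^t,\omega^t-a^+\rangle$ by Young's inequality. This yields

$$
\langle g_J^t+v,\omega^t-\omega\rangle\le\frac{\mu_J}2\Big(\|a-\omega\|^2-\|a^+-\omega\|^2-\|\omega^t-a\|^2\Big)+\frac{\|g_J^t-g_{J-1}^t\|^2}{2\mu_J}.
$$

We also have the identity

$$
-\langle v,\omega^t-\omega\rangle=\sum_{j<J}\frac{\mu_j}2\Big(\|a_j^t-\omega\|^2-\|\omega^t-\omega\|^2-\|\omega^t-a_j^t\|^2\Big).
$$

For a block $I$ with mean $\bar\omega_I$, convexity gives $\sum_{t\in I}\|\omega^t-\omega\|^2\ge|I|\,\|\bar\omega_I-\omega\|^2$. For $j<J$, this mean is the next anchor of depth $j$, up to rounding. Hence the squared distances to $\omega$ telescope at every depth. Rounding an anchor changes such a squared distance by at most $2\theta D^2$. Summing over $t$ gives

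$$
\sum_t\langle g_J^t,\omega^t-\omega\rangle\le\sum_{j=0}^J\frac{\mu_j}2\Big(\frac N{N_j}D^2-\Delta_j+2N\theta D^2\Big)+\sum_t\frac{\|g_J^t-g^t_{J-1}\|^2}{2\mu_J}.
$$

The right side does not depend on $\omega$. By Assumption 2.3, its last sum has expectation at most $L\,\mathbb E\Delta_{J-1}/84\le\Delta/21$. Since $\sum_j\mu_j\le56L$, inequality (4.1) follows.

**Step 2:** We bound the effect of the sampling errors.

For a block $I$ of depth $j$, write $\delta_I=\delta_j$ and let $I'$ be its parent. Let $b_I$ be its anchor if $j<J$, and its iterate if $j=J$. The unperturbed increment computed for $I$ estimates $F(b_I)-F(b_{I'})$. At the root it estimates $F(\omega^0)$. Let $\varepsilon_I$ be the error of this estimate. Then

$$g_J^t-F(\omega^t)=\sum_{I\ni t}\varepsilon_I+\zeta^t,\qquad\mathbb E\|\zeta^t\|\le\theta LD,$$

where $\zeta^t$ collects the rounding errors.

The points $b_I$ and $b_{I'}$ are determined before the samples of $I$ are drawn. In depth-first order, the $\varepsilon_I$ are therefore martingale differences. They satisfy

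$$\mathbb E\|\varepsilon_I\|^2\le2\delta_I^2\,\mathbb E\|b_I-b_{I'}\|^2,$$

with the bound $2\delta_0^2D^2$ at the root. Moreover,

$$|I|\,\|b_I-b_{I'}\|^2\le2\sum_{t\in I}\big(\|\omega^t-b_I\|^2+\|\omega^t-b_{I'}\|^2\big).$$

Using $\delta_j=4\delta_{j-1}$, we obtain

$$
W:=\sum_I\frac{|I|}{\delta_I}\mathbb E\|\varepsilon_I\|^2\le2\Gamma D^2+\sum_{j=1}^J4\delta_j\,\mathbb E(\Delta_j+\Delta_{j-1})\le2\Gamma D^2+20\Delta. \tag{4.2}
$$

Now decompose

$$
\sum_I\sum_{t\in I}\langle\varepsilon_I,\omega-\omega^t\rangle
=\sum_I\sum_{t\in I}\langle\varepsilon_I,b_I-\omega^t\rangle
+\sum_I|I|\langle\varepsilon_I,\omega^0-b_I\rangle
+\Big\langle\sum_I|I|\varepsilon_I,\ \omega-\omega^0\Big\rangle .
$$

By Young's inequality with weights $\delta_I$, the first sum has expectation at most $(W+\Delta)/2$. The second has expectation zero. Only the third term depends on $\omega$. Orthogonality of martingale differences and $|I|\delta_I\le\Gamma$ bound its expected maximum by

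$$D\Big(\sum_I|I|^2\,\mathbb E\|\varepsilon_I\|^2\Big)^{1/2}\le D\sqrt{\Gamma W}\le\frac{\Gamma D^2+W}{2}.$$

Together with (4.2), these bounds give

$$
\mathbb E\max_{\omega\in\mathcal Z}\sum_t\langle F(\omega^t)-g_J^t,\omega^t-\omega\rangle\le\frac52\Gamma D^2+\frac{41}2\Delta+N\theta LD^2. \tag{4.3}
$$

**Step 3:** Add (4.1) and (4.3). The coefficient of $\Delta$ is negative, so that term can be dropped. By Lemma 2.1, the exact mean $\bar x$ satisfies

$$\mathbb E\operatorname{err}(\bar x)\le94\,LD^24^{-J}+57\,\theta LD^2 .$$

The output lies within $\theta D$ of $\bar x$. Assumption 2.3 gives $\|F\|\le2LD$ on $\mathcal Z$. Hence $\operatorname{err}(x)=\max_{\lambda\in Q}\mathcal L(x,\lambda)-f^*$ is $2LD$-Lipschitz, and the final rounding adds at most $2\theta LD^2$. Since $59\theta\le4\cdot4^{-J}$, the theorem follows. □

We can now prove the main result.

**Theorem 4.3** *Under Assumptions 2.1–2.3, Algorithm 3 stops after $O(Bm\log^4m)$ rounds, and each message has $O((d+m)\log^3(smd))$ bits. For each graph sequence there is an event of probability at least $1-1/m$, determined by the coins alone, on which all agents output the same point $\hat x\in\mathcal X$ and*

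$$\mathbb E\big[\operatorname{err}(\hat x)\mid\text{coins}\big]=O\Big(\frac{LD^2}{\sqrt{sm}}\Big). \tag{4.4}$$

*The same bound holds for the conditional expectations of $|f(\hat x)-f^*|$ and $\rho\operatorname{dist}(h(\hat x),\mathcal K)$.*

*Proof* Choose $m_0\ge192$ so that

$$m^2\exp\big(-\tfrac12\sqrt{m/192}\big)\le\frac1{2m}\qquad\text{for all }m\ge m_0 .$$

For $m<m_0$ and $s\ge16$, the claims follow from Theorem 4.2. For $m<m_0$ and $s<16$, Lemma 2.1 bounds the error of the initial point by $LD^2$, which suffices. Assume from now on that $m\ge m_0$.

**Step 1:** Rounds and message length.

We have $u_j=M4^{-j}/w_j$ and $N_jk_j\le u_j$. By (3.1) and $12M\le m$,

$$
\sqrt M\le u_j\le c_j\le m,\qquad N_jc_j=\frac{12M}{w_j^3}\le8m(H+1)^3,\qquad N_jT(k_j,u_j)\le19m\ell^3 .
$$

Since $H+1\le\ell$, summing over $j\le H$ gives $O(m\ell^4)$ periods. The number of stages is at most $2\cdot8^H\le m$.

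A message contains one token, $O(\ell^2)$ slots, a header of $O(m\ell)$ bits, and $O(m\ell^2)$ bits of selections. Remark 3.1 gives the stated length.

**Step 2:** Some token survives every stage.

The timetable of the stages is fixed. For an agent $i$ and a stage of depth $j$, consider the agents that a message from $i$ would reach in the first $c_j$ periods of the stage, if everyone relayed it. This set depends only on the graphs and has at least $c_j$ members.

The expected number of its members with color $j$ is at least $c_jw_j/3=4u_j$. By Lemma C.3(b), the actual number is at least $2u_j$, except with probability $\exp(-\sqrt M/2)$. Since $M>m/192$, this holds for all agents and stages with probability at least $1-1/(2m)$. Fix such a coloring.

Suppose a stage of depth $j$ starts with at least one token, and consider the token with the smallest label. No agent discards it, so it spreads exactly as it would alone. Its list contains at most $N_jk_j\le u_j$ agents of color $j$. At least $u_j$ agents therefore become eligible for it.

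If $j=H$, these agents create new tokens. If $j<H$, the packets attached to this token also evolve as they would alone. Conditional on all earlier coins, the set of sources is fixed. By Theorem 4.1, a new token is created except with probability $m^{-4}$.

Thus all stages succeed with probability at least $1-1/(2m)-m^{-3}\ge1-1/m$. The last $m-1$ periods then deliver the token with the smallest label to every agent.

**Step 3:** Accuracy.

The holders, labels and lists of all tokens depend only on the graphs and the coins. Condition on coins for which all stages succeed. The final token then has a fixed chain of predecessors, one in each stage. Along this chain, the blocks receive fixed and pairwise disjoint sets of samples.

Packets attached to different tokens are never combined, and decoding is exact. Hence the final token contains the result of an admissible run of Algorithm 1 on independent samples. Since $16^J=Ms'>sm/3072$, Theorem 4.2 gives (4.4). The last claim follows from Lemma 2.1. □

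**Remark 4.1** Knowledge of $B$ is needed only for stopping. Without it, run Algorithm 3 repeatedly with the guesses $1,2,4,\dots$. In parallel, flood the finished tokens, preferring the earliest attempt and then the smallest label. Step 3 does not use connectivity, so every finished token satisfies (4.4). With probability at least $1-1/m$, all agents therefore hold the same such token from round $O(Bm\log^4m)$ onward.

## 5 A Worst-Case Example

A standard two-point argument shows that the error in Theorem 4.3 has the optimal order, and that the round count is optimal up to its logarithmic factor.

Take

$$\mathcal X=[-1,1],\qquad f(x,\xi)=0,\qquad h(x,\xi)=x-\xi,\qquad\mathcal K=\{0\},$$

where $\xi\in\{-1,1\}$. Assumptions 2.2 and 2.3 hold with $L=\rho=1$, $\omega^0=0$ and $D=2\sqrt2$. The error is $\operatorname{err}(x)=|x-\mathbb E\xi|$.

Let the network be a directed cycle whose links are present only in rounds $t\equiv B-1\pmod B$. It satisfies Assumption 2.1.

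**Theorem 5.1** *Consider any protocol that runs for $T$ rounds on this network, even with unbounded messages and knowledge of the graphs. Let*

$$\nu=s\min\{m,1+\lfloor T/B\rfloor\},\qquad\beta=\frac1{4\sqrt\nu}.$$

*For every outcome of the coins, the expected error of any given agent, averaged over the two instances $\mathbb E\xi=\pm\beta$, is at least $1/(8\sqrt\nu)$.*

*Proof* The agent's output depends on a fixed set of at most $\nu$ samples. The Kullback–Leibler divergence between their two joint laws is at most

$$\nu\beta\ln\frac{1+\beta}{1-\beta}\le\frac83\nu\beta^2=\frac16 .$$

By Pinsker's inequality, the total variation distance is below $1/2$. Since $|x-\beta|+|x+\beta|\ge2\beta$ for all $x$, the two expected errors sum to at least $\beta$. □

In particular, no protocol has worst-case error below $1/(8\sqrt{sm})$. Reaching the error $C/\sqrt{sm}$ requires

$$T\ge B\Big(\frac m{64C^2}-1\Big).$$

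## 6 Conclusions

For smooth convex programs with expectation constraints and independent, identically distributed samples, we determined the worst-case number of rounds needed for centralized accuracy over unknown time-varying digraphs. It is $Bm$ up to a factor $O(\log^4m)$, regardless of the dimension and the local sample size.

The result is a complexity bound. Its constants are large, and we make no claim about practical speed. It uses identifiers, a known network size, a graph sequence independent of the data and coins, and $\tilde O(m)$ bits of bookkeeping per message. It does not cover arbitrary heterogeneous local functions. Two questions remain open: whether the bookkeeping can be made polylogarithmic, and whether the bound of Theorem 5.1 can be attained on every such network when $T$ is much smaller than $Bm$.

## A Proof of Lemma 4.1

Suppose that no agent $v$ has $\kappa$ disjoint routes to $(v,T)$. Call a set of fewer than $\kappa$ elements a *cut*. A cut *shields* $(v,r)$ if it meets every route to $(v,r)$. It then also shields $(v,r'')$ for all $r''\le r$.

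Routes are the directed paths of an acyclic graph whose vertices are the elements. By Lemma C.1, every $(v,T)$ is shielded by some cut.

First let $|S|<2\kappa$, so that $T\ge m+\kappa$. Any cut misses some source. It also contains no transmission from at least $m$ of the periods. Flooding from that source in those periods reaches every agent and avoids the cut, a contradiction. This is the argument behind the $O(m+k)$ bound in [7].

Now let $|S|\ge2\kappa$. For $0\le r\le T$ define

$$
\gamma(r)=\max\Big\{\sum_{v\in\mathcal V}y_v:\ y\ge0,\ \ \sum_{v:\ C\text{ shields }(v,r)}y_v\le1\ \text{ for every cut }C\Big\}.
$$

The function $\gamma$ is nondecreasing. It is at most $m$, since every agent is shielded by some cut. A cut shields $(i,0)$ for a source $i$ only if it contains $i$. Giving weight $1/\kappa$ to each source therefore shows that $\gamma(0)\ge|S|/\kappa\ge2$.

We claim that, for $0\le r\le r'\le T$,

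$$(r'-r)\big(\gamma(r)-1\big)\le m+\kappa\ell\,\gamma(r'). \tag{A.1}$$

By Lemma C.2, there is a family of at most $\ell\gamma(r')$ cuts such that each $(v,r')$ is shielded by one of them. Let $U$ be the union of these cuts, so $|U|\le\kappa\ell\gamma(r')$. Let $y$ attain $\gamma(r)$.

For an agent $i$ and $r\le t\le r'$, let $V_i(t)$ be the set of agents reachable from $i$ during periods $r,\dots,t-1$ without using a transmission in $U$. Thus $V_i(r)=\{i\}$, and $V_i(t)$ is nondecreasing in $t$.

Suppose $v\in V_i(t)$, and let $C$ be a cut of the family that shields $(v,r')$. Every route to $(i,r)$ extends to a route to $(v,r')$ by transmissions outside $U$. Hence $C$ also shields $(i,r)$. Feasibility of $y$ now gives

$$\sum_{i:\ v\in V_i(t)}y_i\le1\qquad\text{for all }v\in\mathcal V\text{ and }r\le t\le r'. \tag{A.2}$$

Summing over $v$, we find that $\Phi(t)=\sum_iy_i|V_i(t)|$ is at most $m$.

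Let $z_t$ be the number of transmissions of period $t$ in $U$. Since $\mathcal G_t$ is strongly connected, $V_i$ gains an agent in period $t$ except possibly in two cases:

- $V_i(t)=\mathcal V$. By (A.2), such agents $i$ have total weight at most $1$.
- $V_i(t)$ contains an agent whose transmission in period $t$ belongs to $U$. By (A.2), such agents $i$ have total weight at most $z_t$.

Therefore $\Phi(t+1)-\Phi(t)\ge\gamma(r)-1-z_t$. Summing over $r\le t<r'$ proves (A.1).

Finally, divide the times $0,\dots,T$ into classes $a=0,1,\dots$ according to

$$2^a|S|/\kappa\le\gamma(r)<2^{a+1}|S|/\kappa .$$

There are at most $\ell$ nonempty classes, and each is an interval. Let $r$ and $r'$ be the endpoints of class $a$. Then $\gamma(r)-1\ge\gamma(r)/2$ and $\gamma(r')<2\gamma(r)$, so (A.1) gives

$$r'-r\le\frac{2m\kappa}{2^a|S|}+4\kappa\ell .$$

Adding the sizes of the classes yields

$$T+1\le\frac{4m\kappa}{|S|}+4\kappa\ell^2+\ell\le\frac{4m\kappa}{|S|}+5\kappa\ell^2 .$$

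This contradicts the hypothesis on $T$. □

## B Proof of Lemma 4.2

The argument uses the derivative formula behind the area theorem for erasure codes [4]. Put $\kappa=2k\ell$. Let $R$ contain each column index independently with probability $\pi$, and let $\psi(\pi)$ be the expected rank of the columns in $R$. Differentiating with respect to each inclusion probability gives

$$\psi'(\pi)=\sum_i\mathbb P\big(\text{column }i\text{ is outside the span of the columns in }R\setminus\{i\}\big).$$

Each term is nonincreasing in $\pi$, so $\psi$ is concave. The event in the $i$th term is independent of whether $i\in R$. Hence the expected number of isolated indices is $\pi\psi'(\pi)$. By concavity, this is at least $\psi(2\pi)-\psi(\pi)$ for $\pi\le1/2$. Summing over $\pi=2^{-a}$ gives

$$\sum_{a=1}^\ell\mathbb EY_a\ge\psi(1)-\psi(2^{-\ell})\ge\kappa-m2^{-\ell}\ge\kappa-\frac12 .$$

Isolated columns are linearly independent, so $Y_a\le\kappa$. Thus $\mathbb EY_a\le k-1+\kappa\,\mathbb P(Y_a\ge k)$, and

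$$\sum_{a=1}^\ell\mathbb P(Y_a\ge k)\ge\frac{\kappa-\frac12-\ell(k-1)}\kappa\ge\frac12 .$$

□

## C Supporting Lemmas

**Lemma C.1** (Menger's theorem; see [6]) *Let $V_1$ and $V_2$ be vertex sets in a finite digraph. The largest number of vertex-disjoint paths from $V_1$ to $V_2$ equals the smallest size of a vertex set meeting all such paths.*

**Lemma C.2** ([19], with linear programming duality) *Let a family of subsets cover a set of $m$ points. Let $\gamma$ be the largest total of nonnegative weights on the points such that every subset in the family has weight at most one. Then at most $(1+\ln m)\gamma$ members of the family cover all the points.*

**Lemma C.3** (Schwartz–Zippel and Chernoff bounds; see [21])

- *(a) A nonzero polynomial of total degree at most $e$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $e/|\mathbb F|$.*
- *(b) If $Y$ is a sum of independent Bernoulli variables, then $\mathbb P(Y<\mathbb EY/2)\le\exp(-\mathbb EY/8)$.*
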